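\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\title{Prime-Independent Certificates for Linear p-adic Constraints\\and the NP-Completeness of p-Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator{\lead}{lt}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of deciding whether linear equations and valuation constraints can be satisfied over the \(p\)-adic integers for every prime \(p\). Haase and Mansutti placed this problem in coNEXP and left its exact complexity open. We prove that it is NP-complete. Every solution can be snapped to one in which a dominating basis of the linear forms takes single-digit values. At primes that divide no numerator or denominator of the resulting coefficients, the valuations obey a rule that does not involve \(p\), so one certificate serves all but polynomially many primes. Satisfiability at some prime is also NP-complete, whereas satisfiability at every prime below a given bound is \(\Pi_2^{\mathrm P}\)-complete. The same construction gives the exact complexity for every fixed number of quantifier alternations.
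\end{abstract}

\begin{table}[t!]
\centering
\footnotesize
\begin{tabular}{@{}p{0.21\linewidth}p{0.59\linewidth}p{0.14\linewidth}@{}}
\toprule
Term & Meaning & Defined in \\
\midrule
monomial & Zero, or a \(p\)-adic number with exactly one nonzero digit & Section~\ref{sec:prelim} \\
clean sum & Sum for which the ultrametric inequality is an equality & Section~\ref{sec:prelim} \\
spectrum & Set of primes at which a sentence is true & Definition~\ref{def:sentence} \\
tableau & Expression of a family of affine forms in a basis chosen among them & Definition~\ref{def:tableau} \\
move & Assignment of a monomial to each form of a basis & Definition~\ref{def:tableau} \\
dominating basis & Optimal basis of the associated valuated matroid & Theorem~\ref{thm:snap} \\
separating prime & Prime that is not too small and makes every nonzero entry of a tableau a unit & Definition~\ref{def:certificate} \\
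\bottomrule
\end{tabular}
\caption{Vocabulary of the construction.}
\label{tab:terms}
\end{table}

\section{Introduction}

In linear \(p\)-adic arithmetic, a constraint is either a linear equation with integer coefficients or a linear inequality between the valuations of affine forms. The prime does not occur in the syntax, so one existential sentence can be read in every ring \(\Z_p\). The \emph{\(p\)-universality} problem asks whether the sentence is true for all primes, and the \emph{\(p\)-existence} problem asks whether it is true for at least one. Questions of the first kind arise in Lipshitz's decision procedure for addition and divisibility, which reduces solvability in the integers to solvability at every prime \cite{lipshitz,low}.

For one prime given in binary, the problem is NP-complete by a theorem of Gu\'epin, Haase and Worrell \cite{ghw}. Haase and Mansutti \cite{hm} proved that \(p\)-universality is in coNEXP and that \(p\)-existence is in NEXP. They obtained the same bounds for existential B\"uchi arithmetic with a variable base, and showed that universality is coNEXP-hard there. Whether the \(p\)-adic bound is tight was left open. The recent account of Bodirsky and Fehm \cite{bf} still records coNEXP, and we know of no improvement.

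Our construction resembles Baker's encoding of finite-domain constraints by signed \(p\)-adic residuals \cite{baker}. There a domination inequality lets each coordinate snap to a finite alphabet, and any prime that separates the alphabet turns the remaining norms into zero-or-one indicators. The snapped problem is therefore the same at all such primes. Baker arranges domination by choosing weights. We use the fact that a similar inequality can be arranged for any family of affine forms by choosing coordinates. In those coordinates only polynomially many numbers need to be units, so only polynomially many primes are exceptional.

We prove the following results, all of them unconditional.
\begin{itemize}
\item \(p\)-universality and \(p\)-existence are NP-complete, over \(\Z_p\) and over \(\Q_p\) (Theorem~\ref{thm:main}). This remains true when the coefficients are polynomials in \(p\) (Corollary~\ref{cor:poly}).
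\item If an existential sentence holds at infinitely many primes, then the product of all primes at which it fails has polynomial bit length (Theorem~\ref{thm:spectrum}).
\item Truth at every prime below a given bound, and implication between two sentences at every prime, are \(\Pi_2^{\mathrm P}\)-complete (Theorem~\ref{thm:bounded}).
\item For sentences with a fixed number \(h\ge2\) of quantifier blocks, the first existential, truth at all primes is complete for level \(h-1\) of the weak exponential hierarchy. So are truth at some prime and truth at a given prime (Theorem~\ref{thm:hierarchy}).
\item Truth of an existential B\"uchi sentence in some base is NP-complete (Theorem~\ref{thm:buchi}). Thus all four decision problems of \cite{hm} have matching upper and lower bounds.
\end{itemize}

Section~\ref{sec:prelim} fixes the language, and Section~\ref{sec:examples} gives two small examples. Section~\ref{sec:template} proves the snapping theorem. Section~\ref{sec:existential} applies it to existential sentences and compares the outcome with B\"uchi arithmetic. Sections~\ref{sec:finite} and~\ref{sec:alternation} treat finite spectra and quantifier alternation, and Section~\ref{sec:related} identifies the earlier work behind each step. Two arguments about integer linear systems are placed in the appendices. Table~\ref{tab:terms} collects the terminology.

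\section{Preliminaries}
\label{sec:prelim}

Write \(v\) for the valuation of \(\Q_p\). It takes values in \(\Z_\infty:=\Z\cup\{\infty\}\), with \(v(0)=\infty\). A \emph{monomial} is a number \(rp^z\) with \emph{digit} \(r\in\{1,\dots,p-1\}\) and \emph{exponent} \(z\in\Z\), or the number \(0\), to which we give digit \(0\) and exponent \(0\). The \emph{leading term} \(\lead(a)\) of \(a\neq0\) is the unique monomial with \(v(a-\lead(a))>v(a)\), and \(\lead(0)=0\).

A finite sum \(\sum_i a_i\) is \emph{clean} if
\[
v\Bigl(\sum_i a_i\Bigr)=\min_i v(a_i).
\]
A sum of zeros is clean. Any other sum is clean exactly when the leading digits of its terms of least valuation add up to a nonzero residue modulo \(p\), and that residue is then its leading digit. Hence the leading terms of the summands determine whether a sum is clean, and determine its leading term if it is. Likewise \(\lead(a)\) and \(\lead(b)\) determine \(\lead(ab)\).

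\begin{definition}[Linear valuation sentence]
\label{def:sentence}
A sentence with \(h\) blocks has the form
\[
\Phi=Q_1(x^{(1)},w^{(1)})\cdots Q_h(x^{(h)},w^{(h)})\;
\theta\bigl(v(\ell_1(x)),\dots,v(\ell_m(x)),w\bigr).
\]
The quantifiers \(Q_i\) alternate, the variables \(x\) range over \(\Q_p\), and the variables \(w\) range over \(\Z\). The \(\ell_j\) are affine forms with integer coefficients. The formula \(\theta(k,w)\) is a Boolean combination of tests \(k_j=\infty\) and of integer linear inequalities in \((k,w)\); inside an inequality, an infinite \(k_j\) is read as \(0\). The sentence is \emph{existential} if \(h=1\) and \(Q_1=\exists\). Its \emph{spectrum} \(\Spec\Phi\) is the set of primes at which it is true.
\end{definition}

This format covers the usual two-sorted languages, including those of \cite{ghw,hm}. An equation \(\ell=0\) is the test \(v(\ell)=\infty\). A variable is confined to \(\Z_p\) by the guard \(v(x_i)\ge0\). A variable over \(\Z_\infty\) is a pair of integer variables, one of them a flag, and the usual rules for computing with \(\infty\) are expressed through flags and tests. These translations take polynomial time, do not depend on \(p\), and preserve the number of blocks. We use them without comment.

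All numbers are written in binary. The size \(s\ge2\) of \(\Phi\) is its bit length, which we take to exceed the numbers of variables, forms and atoms. We use the facts that existential Presburger arithmetic is NP-complete, with membership following from \cite{vzgs}, and that primality is in P \cite{aks}.

\section{Worked examples}
\label{sec:examples}

A prime can be exceptional because it divides a coefficient or because it has too few digits. We give one example of each.

\subsection{Primes that divide a coefficient}

Take
\[
\ell_1=x_1,\qquad \ell_2=x_2,\qquad \ell_3=x_1-x_2,\qquad \ell_4=x_1-6x_2,
\]
and require
\[
v(\ell_2)=0,\qquad v(\ell_4)=2,\qquad v(\ell_1)+v(\ell_3)\le1.
\]
In the coordinates \(x_1,x_2\), the second condition asks for cancellation between two terms. If we use \(\ell_2,\ell_4\) as coordinates instead, then
\[
\ell_1=6\ell_2+\ell_4,\qquad \ell_3=5\ell_2+\ell_4,
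\]
and no cancellation is needed. We may take the monomials \(\ell_2=1\) and \(\ell_4=p^2\). The first row of Table~\ref{tab:example} covers all primes at which \(5\) and \(6\) are units, and three further rows complete a proof of \(p\)-universality.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}ccccc@{}}
\toprule
Prime & \(\ell_1\) & \(\ell_3\) & \(v(\ell_1)\) & \(v(\ell_3)\) \\
\midrule
\(p\ge7\) & \(6+p^2\) & \(5+p^2\) & 0 & 0 \\
2 & 10 & 9 & 1 & 0 \\
3 & 15 & 14 & 1 & 0 \\
5 & 31 & 30 & 0 & 1 \\
\bottomrule
\end{tabular}
\caption{A certificate for all primes.}
\label{tab:example}
\end{table}

Changing the last condition to \(v(\ell_1)+v(\ell_3)=0\) gives the spectrum \(\{p\ge7\}\). Changing it to \(v(\ell_1)+v(\ell_3)=1\) gives \(\{2,3,5\}\).

\subsection{Primes with too few digits}

Given a graph, require \(x_i\in\Z_p\) at each vertex and \(v(x_i-x_j)=0\) on each edge. The residues modulo \(p\) must form a proper colouring, so the spectrum consists of the primes that are at least the chromatic number. All nonzero coefficients here are \(\pm1\). The exceptional primes are bounded in terms of the number of forms.

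\section{A general snapping template}
\label{sec:template}

Consider affine forms with rational coefficients
\[
\ell_j(x,y)=u_j^\top x+f_j(y),\qquad 1\le j\le m.
\]
The \(n\) variables \(x\) are to be chosen. The variables \(y\) are parameters, which will be needed only in Section~\ref{sec:alternation}.

\begin{definition}[Tableau and move]
\label{def:tableau}
A \emph{basis} is a set \(B\subseteq\{1,\dots,m\}\) such that \((u_b)_{b\in B}\) is a basis of the span of \(u_1,\dots,u_m\). Its \emph{tableau} consists of the unique rational numbers \(c_{jb}\) and affine forms \(g_j(y)\) with
\[
\ell_j=g_j+\sum_{b\in B}c_{jb}\,\ell_b\qquad(1\le j\le m).
\]
A \emph{move} is a basis \(B\) together with a monomial \(t_b\) for each \(b\in B\). It is \emph{clean at \(y\)} if each of the \(m\) sums
\begin{equation}
\label{eq:row}
g_j(y)+\sum_{b\in B}c_{jb}\,t_b
\end{equation}
is clean. Its \emph{outcome} is the vector of leading terms of these sums.
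\end{definition}

\begin{theorem}[Snapping to a dominating basis]
\label{thm:snap}
Fix a prime \(p\) and values of the parameters \(y\) in \(\Q_p\). The vectors
\[
\bigl(\lead\ell_1(x,y),\dots,\lead\ell_m(x,y)\bigr),\qquad x\in\Q_p^n,
\]
are exactly the outcomes of the moves that are clean at \(y\).
\end{theorem}

\begin{proof}
For any move, the independence of the \(u_b\) gives a point \(x'\) with \(\ell_b(x',y)=t_b\) for all \(b\in B\). Then \(\ell_j(x',y)\) is the sum \eqref{eq:row}, so every outcome is attained.

Conversely, fix \(x\) and put \(k_j=v(\ell_j(x,y))\). We first find a \emph{dominating} basis, meaning one with
\begin{equation}
\label{eq:domination}
v(c_{jb})+k_b\ge k_j\qquad\text{for all \(j\) and all \(b\in B\).}
\end{equation}
Let \(\det B\) be the determinant of \((u_b)_{b\in B}\) with respect to a fixed basis of the span. Among the bases with the largest number of elements \(b\) having \(k_b=\infty\), choose one that minimises
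\[
v(\det B)-\sum_{b\in B,\;k_b<\infty}k_b.
\]
Suppose that \(v(c_{jb})+k_b<k_j\). Then \(c_{jb}\neq0\), \(k_b<\infty\) and \(j\notin B\). Exchanging \(b\) for \(j\) gives a basis with determinant \(\pm c_{jb}\det B\). If \(k_j=\infty\), it has one more element of infinite valuation. Otherwise the displayed quantity changes by \(v(c_{jb})+k_b-k_j<0\). Both cases contradict the choice of \(B\), which proves \eqref{eq:domination}.

Now put \(t_b=\lead\ell_b(x,y)\), and take \(x'\) as in the first paragraph. For every \(j\),
\[
\ell_j(x',y)-\ell_j(x,y)=\sum_{b\in B}c_{jb}\bigl(t_b-\ell_b(x,y)\bigr).
\]
If \(k_j=\infty\), then \eqref{eq:domination} gives \(c_{jb}=0\) or \(k_b=\infty\) for each \(b\), so the right-hand side vanishes. If \(k_j<\infty\), then each nonzero term on the right has valuation greater than \(v(c_{jb})+k_b\ge k_j\). In both cases \(\lead\ell_j(x',y)=\lead\ell_j(x,y)\).

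Finally, the sum \eqref{eq:row} has valuation \(k_j\), and each term \(c_{jb}t_b\) has valuation at least \(k_j\). The remaining term \(g_j(y)\) therefore has valuation at least \(k_j\) too. Hence the move is clean.
\end{proof}

When there are enough digits, cleanness places no restriction on the valuations of a move.

\begin{corollary}[Valuation vectors at large primes]
\label{cor:large}
If \(p>m+1\), then the vectors \((v(\ell_j(x,y)))_j\), for \(x\in\Q_p^n\), are exactly the vectors with entries
\begin{equation}
\label{eq:kappa}
\kappa_j(B,z)=\min\Bigl\{v(g_j(y)),\ \min_{b\in B}\bigl(v(c_{jb})+z_b\bigr)\Bigr\},
\end{equation}
where \(B\) is a basis and \(z\in\Z_\infty^B\).
\end{corollary}

\begin{proof}
A clean move with \(v(t_b)=z_b\) has the valuations \eqref{eq:kappa}. By Theorem~\ref{thm:snap}, it remains to find such a move for every \(B\) and \(z\). Put \(t_b=0\) if \(z_b=\infty\). Otherwise put \(t_b=r_bp^{z_b}\), with the digits \(r_b\) independent and uniform in \(\{1,\dots,p-1\}\).

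Row \(j\) is certainly clean if \(\kappa_j=\infty\), or if only \(g_j(y)\) attains the minimum. Otherwise it fails to be clean exactly when the digits satisfy one affine equation modulo \(p\), in which some \(r_b\) has a nonzero coefficient. This has probability at most \(1/(p-1)\). Since \(m<p-1\), some choice of digits makes every row clean.
\end{proof}

We also need a bound on the entries of a tableau. A rational affine form, or a rational number, has \emph{height at most \(H\)} if it equals \(L/d\), where \(d\) and the coefficients of \(L\) are integers of absolute value at most \(H\).

\begin{lemma}[Size of a tableau]
\label{lem:size}
If every \(\ell_j\) has height at most \(H\), then every \(c_{jb}\) and \(g_j\) has height at most \((n+1)!\,H^{n+1}\). The tableau of a given basis is computable in polynomial time.
\end{lemma}

\begin{proof}
Write \(\ell_j=L_j/d_j\). Choose a nonzero \(|B|\times|B|\) minor \(\delta\) of the matrix of \(x\)-coefficients of the \(L_b\), \(b\in B\). Cramer's rule gives minors \(\delta_b\) such that \(G_j=\delta L_j-\sum_b\delta_bL_b\) does not involve \(x\). All these minors have absolute value at most \(n!\,H^n\). The claims follow from \(c_{jb}=\delta_bd_b/(\delta d_j)\) and \(g_j=G_j/(\delta d_j)\).
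\end{proof}

\section{Existential sentences as a special case}
\label{sec:existential}

Let \(\Phi\) be existential, with \(n\) field variables and \(m\) forms whose coefficients have absolute value at most \(H\). There are no parameters, so each \(g_j\) is a rational constant.

\subsection{One certificate for almost all primes}

\begin{definition}[Certificate of a basis]
\label{def:certificate}
For a basis \(B\), let \(N_B\) be \((m+1)!\) times the product of the absolute values of the numerators and denominators, in lowest terms, of all nonzero \(c_{jb}\) and \(g_j\). A prime \emph{separates} \(B\) if it does not divide \(N_B\). For \(z\in\Z_\infty^B\), put
\[
\bar\kappa_j(B,z)=\min\bigl(\{z_b:c_{jb}\neq0\}\cup\{0:g_j\neq0\}\bigr),
\qquad \min\emptyset=\infty,
\]
and let \(\Theta_B\) be the statement
\[
\exists z\,\exists w\;\theta\bigl(\bar\kappa(B,z),w\bigr).
\]
\end{definition}

The statement \(\Theta_B\) does not involve \(p\). It can be written in polynomial time as an existential Presburger sentence. By Lemma~\ref{lem:size},
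\[
\log N_B\le\log\,(m+1)!+2m(n+1)\log\bigl((n+1)!\,H^{n+1}\bigr),
\]
and every prime factor of \(N_B\) is at most
\[
P_\Phi:=\max\bigl\{m+1,\ (n+1)!\,H^{n+1}\bigr\}.
\]
Both \(N_B\) and \(P_\Phi\) have polynomial bit length.

\begin{theorem}[Spectrum of an existential sentence]
\label{thm:spectrum}
Exactly one of the following holds.
\begin{enumerate}
\item[(i)] Some \(\Theta_B\) is true. In this case \(\Phi\) holds at every prime that does not divide \(N_B\).
\item[(ii)] Every \(\Theta_B\) is false. In this case \(\Phi\) fails at every prime \(p>P_\Phi\).
\end{enumerate}
\end{theorem}

\begin{proof}
If \(p\) separates \(B\), then \(p>m+1\) and all nonzero entries of the tableau are units. Hence \(\kappa(B,z)=\bar\kappa(B,z)\) for every \(z\).

In case (i), let \((z,w)\) witness \(\Theta_B\). By Corollary~\ref{cor:large}, at every prime separating \(B\) there is a point \(x\) with valuation vector \(\bar\kappa(B,z)\). Then \((x,w)\) witnesses \(\Phi\).

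For (ii), a prime \(p>P_\Phi\) separates every basis. If \((x,w)\) witnessed \(\Phi\) at such a prime, then Corollary~\ref{cor:large} would express the valuation vector of \(x\) as some \(\bar\kappa(B,z)\), and \(\Theta_B\) would be true.
\end{proof}

Exponentially many primes may divide one or another of the numbers \(N_B\). The point of case (i) is that a single basis suffices.

\subsection{The exceptional primes}

The next lemma is due to Gu\'epin, Haase and Worrell \cite{ghw}, who used automata. We include the short proof that Theorem~\ref{thm:snap} provides, because its case analysis is used again later.

\begin{lemma}[A given prime]
\label{lem:given}
Given an existential sentence \(\Phi\) and a prime \(p\) in binary, deciding whether \(p\in\Spec\Phi\) is in NP.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:snap}, we must decide whether the valuations of some clean move satisfy \(\theta\) for some \(w\). Guess the basis and the digits of the monomials \(t_b\). This determines which terms of \eqref{eq:row} are zero. In each row with a nonzero term, guess the set of terms of least valuation, and check that their leading digits have a nonzero sum modulo \(p\).

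The guessed sets are correct exactly when the exponents \(z_b\) satisfy certain linear equations and strict inequalities. Under these conditions the valuation of each row is \(\infty\), a constant \(v(g_j)\), or an expression \(v(c_{jb})+z_b\). Substituting into \(\theta\) leaves an existential Presburger sentence of polynomial size.
\end{proof}

\begin{theorem}[Complexity of \(p\)-universality]
\label{thm:main}
For existential sentences, over \(\Q_p\) or over \(\Z_p\), each of the following problems is NP-complete: truth at every prime, truth at all but finitely many primes, and truth at some prime.
\end{theorem}

\begin{proof}
For truth at every prime, the certificate consists of
\begin{enumerate}
\item a basis \(B\) and an NP certificate for \(\Theta_B\);
\item the prime factorisation of \(N_B\); and
\item for each prime factor \(p\) of \(N_B\), a certificate from Lemma~\ref{lem:given} that \(p\in\Spec\Phi\).
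\end{enumerate}
There are at most \(\log_2N_B\) prime factors, so the certificate has polynomial size and can be checked in polynomial time. If it is accepted, Theorem~\ref{thm:spectrum}(i) covers all remaining primes. Conversely, a sentence that is true at every prime cannot be in case (ii), so it has such a certificate.

For truth at all but finitely many primes, the first item alone is a certificate. For truth at some prime, Theorem~\ref{thm:spectrum} shows that the truth value is constant on the primes above \(P_\Phi\). By Bertrand's postulate, a nonempty spectrum therefore contains a prime \(p\le2P_\Phi\). Guess it and apply Lemma~\ref{lem:given}.

All three problems are NP-hard, since the sentences without field variables are those of existential Presburger arithmetic.
\end{proof}

In particular, \(p\)-universality is not coNEXP-hard under polynomial-time many-one reductions. Otherwise we would have \(\mathrm{NP}=\mathrm{EXP}=\mathrm{NEXP}\), contrary to the nondeterministic time hierarchy theorem.

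\begin{corollary}[Coefficients that depend on the prime]
\label{cor:poly}
Theorem~\ref{thm:main} remains true when the coefficients of the forms \(\ell_j\) are polynomials in \(\Z[t]\), given by their full lists of coefficients and evaluated at \(t=p\).
\end{corollary}

\begin{proof}
Form bases and tableaux over \(\Q(t)\). In the proof of Lemma~\ref{lem:size}, the quantities \(\delta\), \(\delta_b\) and \(G_j\) are now integer polynomials, computable in polynomial time. Let \(N_B\) be \((m+1)!\) times the absolute product of the lowest nonzero coefficients of those that are nonzero, taken over all rows.

If \(p\nmid N_B\), then \(v(f(p))=\ord_tf\) for each such polynomial \(f\). Thus \(B\) remains a basis at \(t=p\), its tableau specialises, and \eqref{eq:kappa} becomes
\[
\bar\kappa_j(B,z)=\min\Bigl\{\ord_tg_j,\ \min_{b\in B}\bigl(\ord_tc_{jb}+z_b\bigr)\Bigr\}.
\]
Define \(\Theta_B\) by this formula, and let \(P_\Phi\) be a common upper bound of polynomial bit length for all \(N_B\). For \(p>P_\Phi\) the rank is unchanged by specialisation, so the bases at \(t=p\) are exactly the bases over \(\Q(t)\). The proofs of Theorems~\ref{thm:spectrum} and~\ref{thm:main} now apply. At an exceptional prime, substitute \(t=p\) before using Lemma~\ref{lem:given}; the resulting integers have polynomial length.
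\end{proof}

\subsection{Comparison with the Archimedean case}

B\"uchi arithmetic in base \(q\ge2\) is the theory of \((\N;0,1,+,V_q)\), where \(V_q(a,b)\) says that \(a\neq0\) and that \(b\) is the largest power of \(q\) dividing \(a\). Theorem~\ref{thm:spectrum} has no analogue there. For example,
\[
\exists a\,\exists b\;\bigl(V_q(a,a)\wedge a=3b+2\bigr)
\]
holds exactly when \(q\equiv2\pmod3\). Integer variables can thus test congruences on the base, and universality over all bases is coNEXP-complete \cite{hm}. Over \(\Z_p\) the coefficient \(3\) is invertible unless \(p=3\), and the test disappears.

For the existence problem the two settings agree. Appendix~\ref{app:buchi} proves the following, with a bounded alphabet of carries in the role of the tableau.

\begin{theorem}[Existence of a base]
\label{thm:buchi}
Deciding whether an existential sentence of B\"uchi arithmetic holds in some base \(q\ge2\) is NP-complete.
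\end{theorem}

\section{Finite spectra}
\label{sec:finite}

A cofinite spectrum omits only polynomially many primes. A finite spectrum, however, can be any set of primes accepted by a nondeterministic circuit. For this reason Theorem~\ref{thm:main} does not follow merely from a bound on the least prime at which a sentence fails.

\begin{theorem}[Bounded universality and implication]
\label{thm:bounded}
For existential sentences, the following problems are \(\Pi_2^{\mathrm P}\)-complete:
\begin{enumerate}
\item[(i)] given \(\Phi\) and a binary integer \(X\), whether \(\Phi\) holds at every prime \(p<X\);
\item[(ii)] given \(\Phi\) and \(\Psi\), whether \(\Spec\Psi\subseteq\Spec\Phi\).
\end{enumerate}
\end{theorem}

\begin{proof}
Membership for (i) follows from Lemma~\ref{lem:given}. For (ii), Theorem~\ref{thm:spectrum} allows us to consider only primes \(p\le2\max(P_\Phi,P_\Psi)\). At each of them the implication is the disjunction of a coNP statement and an NP statement.

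For hardness, take a quantified Boolean formula \(\forall a\in\{0,1\}^n\,\exists b\;\varphi(a,b)\). Linnik's theorem \cite{linnik} states that every reduced residue class modulo \(q\ge2\) contains a prime at most \(q^{c}\), for an absolute constant \(c\). So there is \(L=O(n)\), with \(L>n\), such that every odd class modulo \(2^{n+1}\) contains a prime below \(2^L\).

Introduce bits \(W_0,\dots,W_{L-1}\) and put \(W=\sum_i2^iW_i\). With auxiliary bits, a CNF formula of polynomial size expresses that \(W\) is prime and that \(\varphi(W_1,\dots,W_n,b)\) holds. Represent every bit by a field variable \(x\) satisfying \(x=0\vee x=1\). As in \cite{baker}, represent each clause by one forbidden affine equality: the sum of its literal values, each of the form \(x\) or \(1-x\), must not be zero. This is correct in every \(\Q_p\), because the characteristic is zero. Add the constraint \(v(W)\ge1\), and call the resulting sentence \(\Phi_\varphi\).

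Since \(W\) is prime, the last constraint forces \(W=p\). Hence \(\Spec\Phi_\varphi\) is the set of primes below \(2^L\) whose bits in positions \(1,\dots,n\) form a vector \(a\) with \(\exists b\,\varphi(a,b)\). Every \(a\) occurs, by the choice of \(L\). Thus the quantified formula is true exactly when \(\Phi_\varphi\) holds at all primes below \(2^L\). This proves (i). For (ii), take \(\Psi=\Phi_{\mathrm{true}}\), whose spectrum consists of all those primes.
\end{proof}

\section{Quantifier alternation}
\label{sec:alternation}

Let \(\Phi\) have \(h\) blocks and size \(s\). We apply Theorem~\ref{thm:snap} to each block, treating the earlier field variables as parameters.

\subsection{The game on leading terms}

Put \(F_h=\{\ell_1,\dots,\ell_m\}\). For \(i=h,\dots,1\), let \(F_{i-1}\) be the set of all forms \(g_j\) in all tableaux of \(F_i\) with respect to the variables \(x^{(i)}\). The forms in \(F_i\) involve only \(x^{(1)},\dots,x^{(i)}\), and \(F_0\) consists of constants. None of these sets depends on \(p\).

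The forms in \(F_h\) have height at most \(2^s\). By Lemma~\ref{lem:size}, each step raises the height bound at most to the power \(2s\). So all the forms and tableau entries that occur have height at most
\[
H^*:=2^{s(2s)^h},
\]
and consequently \(|F_i|\le(3H^*)^{s+1}\).

Fix \(p\). A \emph{position after round \(i\)} assigns a monomial to each form in \(F_i\), and integers to \(w^{(1)},\dots,w^{(i)}\). The initial position consists of the leading terms of the constants in \(F_0\). In round \(i\), player \(Q_i\) chooses \(w^{(i)}\) and a clean move for \(F_i\); its outcome supplies the new monomials. This is well defined, because the cleanness of a move and the outcome of a clean move depend on the \(g_j\) only through their leading terms. A move with all \(t_b=0\) is always clean. Player \(\exists\) wins if the final position satisfies \(\theta\).

By Theorem~\ref{thm:snap} and downward induction on \(i\), values of the first \(i\) blocks satisfy the rest of \(\Phi\) exactly when the position they define is winning for \(\exists\). In particular, \(p\in\Spec\Phi\) exactly when \(\exists\) wins the game.

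\begin{theorem}[Explicit independence of the prime]
\label{thm:transfer}
A sentence with \(h\) blocks and size \(s\) has the same truth value at all primes greater than
\[
P^*:=(3H^*)^{s+1}+1=2^{s^{O(h)}}.
\]
\end{theorem}

\begin{proof}
For \(p>P^*\), all nonzero tableau coefficients and all nonzero constants in \(F_0\) are units, and \(p>|F_i|+1\) for every \(i\). By Corollary~\ref{cor:large}, the valuation vectors of \(F_i\) available in round \(i\) are obtained from the valuation vector of \(F_{i-1}\) by \eqref{eq:kappa}. Neither this rule, nor the valuations of \(F_0\), nor the winning condition depends on \(p\).
\end{proof}

\subsection{Complexity at each level}

To bound the exponents that the players need, we track the coefficients of Presburger formulas. A \emph{\((C,D,M)\)-formula} in integer variables \(y\) is a Boolean combination, of any length, of inequalities \(\alpha^\top y\le d\) and congruences \(y_i\equiv c\pmod M\), where \(\alpha\) and \(d\) are integral, \(\|\alpha\|_1\le C\) and \(|d|\le D\). The following form of block elimination is close to results of \cite{weis90,hkmmz}. It is proved in Appendix~\ref{app:block}.

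\begin{lemma}[Eliminating a block of integer variables]
\label{lem:block}
Let \(\psi(z,y)\) be a \((C,D,M)\)-formula in which \(z\) has at most \(s\) coordinates, where \(2\le s\le C\). Put \(K=C^{4s}\). Then \(\exists z\,\psi\) is equivalent to a \((K,\,K(D+M),\,M\cdot K!)\)-formula. Whenever it holds, it has a witness with
\[
\|z\|_\infty\le K(\|y\|_\infty+D+M).
\]
\end{lemma}

Let \(\Sigma_j^{\mathrm{EXP}}\) be the class of languages accepted in exponential time by alternating machines with \(j\) quantifier phases, the first existential. Thus \(\Sigma_1^{\mathrm{EXP}}=\mathrm{NEXP}\).

\begin{theorem}[The alternation hierarchy]
\label{thm:hierarchy}
Fix \(h\ge2\). For sentences with \(h\) blocks and \(Q_1=\exists\), each of the following problems is \(\Sigma_{h-1}^{\mathrm{EXP}}\)-complete: truth at every prime, truth at some prime, and truth at a prime given in binary.
\end{theorem}

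\begin{proof}
Haase \cite{haase} proved that Presburger sentences with this prefix are \(\Sigma_{h-1}^{\mathrm{EXP}}\)-complete, which gives the lower bounds. For the upper bounds, first fix \(p\).

\emph{Winning positions.} We claim that, once the digits of a position after round \(i\) are fixed, the condition that \(\exists\) wins is a \((C_i,D_i,M_i)\)-formula in its exponents and integer variables. The parameters will not depend on \(p\). For \(i=h\), the formula \(\theta\) gives the claim with \(C_h=D_h=2^s\) and \(M_h=1\).

Assume the claim for \(i\). Fix the digits of a position after round \(i-1\), and the basis and digits of a move. As in Lemma~\ref{lem:given}, distinguish cases according to which terms have least valuation in each row. The cases are described by inequalities with \(\|\alpha\|_1\le2\) and \(|d|\le2\log_2H^*\), and their negations. In each case cleanness is determined. For a clean move the new digits are determined too, and each new exponent is \(0\), an old exponent, or \(z_b+v(c_{jb})\).

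It follows that the condition ``the move is clean and the new position is winning for \(Q_i\)'' is a \((C_i,\,D_i+C_i\log_2H^*,\,M_i)\)-formula. The player chooses at most \(s\) integers, namely the exponents \(z_b\) and the vector \(w^{(i)}\). Eliminate them by Lemma~\ref{lem:block}, take the disjunction over bases and digits, and negate if \(Q_i=\forall\). This proves the claim for \(i-1\), with
\[
C_{i-1}=C_i^{4s},\qquad
D_{i-1}=C_{i-1}(D_i+C_i\log_2H^*+M_i),\qquad
M_{i-1}=M_i\cdot C_{i-1}!\,.
\]
So each \(C_i\) has \(s^{O(h)}\) bits, and each \(D_i\) and \(M_i\) has \(2^{s^{O(h)}}\) bits.

\emph{Bounded play.} Suppose that all exponents and integer variables of a position after round \(i-1\) have absolute value at most \(Y\). By the witness bound in Lemma~\ref{lem:block}, a player who has a winning choice has one with integers bounded by \(C_{i-1}Y+D_{i-1}\). After any choice within that bound, the new position is bounded by \(C_{i-1}Y+D_{i-1}+\log_2H^*\). Initially we may take \(Y=\log_2H^*\). Imposing these bounds on both players therefore does not change the winner, and all integers in the bounded game have \(2^{s^{O(h)}}\) bits.

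\emph{A given prime.} The sets \(F_i\) and their tableaux can be computed in exponential time. An alternating machine plays the first \(h-1\) rounds of the bounded game; the first player to make an illegal choice loses. It decides the last round deterministically, as follows. Since \(|F_h|\le s\), there are at most \(p^s2^{O(s^2)}\) choices of a basis, digits, least terms in each row, and truth values for the atoms of \(\theta\). Each choice leaves an integer program in at most \(s\) variables, with constants of exponential length. Kannan's algorithm \cite{kannan} solves it in time \(s^{O(s)}\) times a polynomial in its length. Thus truth at \(p\) is in \(\Sigma_{h-1}^{\mathrm{EXP}}\).

\emph{All primes, or some prime.} By Theorem~\ref{thm:transfer} and Bertrand's postulate, it suffices to consider the primes up to \(2P^*\). There are exponentially many. The machine plays their games simultaneously, with round \(i\) of every game in the same quantifier phase. The games have disjoint variables, so the quantifiers commute with the conjunction or disjunction of their results. No further phase is needed.
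\end{proof}

\section{Related work}
\label{sec:related}

The problems of Theorems~\ref{thm:main} and~\ref{thm:buchi} are those of Haase and Mansutti \cite{hm}, whose bounds come from automata with a variable base. For a given prime, NP membership is due to \cite{ghw}. Bodirsky and Fehm \cite{bf} use valuation-guided elimination to find tractable fragments, and prove polynomial bounds on solutions of valuation comparisons when finitely many primes are named in the input. For conjunctions of divisibilities with nonzero divisors, it was known that only small primes and primes dividing coefficients need attention, since at other primes every divisor can be made a unit \cite{lipshitz,low,dhmp}. That argument does not cover constraints that force nonzero valuations or cancellation. The corresponding problem over the ordered integers, existential Presburger arithmetic with divisibility, is NEXP-complete \cite{bcp}.

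Quantifier elimination by test points for linear formulas over valued fields was developed by Weispfenning \cite{weis88}, and Dolzmann and Sturm \cite{ds} gave a procedure that is uniform in the prime. Those languages compare valuations. Fehm and Touchard \cite{ft} prove quantifier elimination and decidability at a fixed place with Presburger arithmetic on the value sort. The qualitative fact that large primes behave alike is implicit in such eliminations. What Theorems~\ref{thm:spectrum}, \ref{thm:transfer} and~\ref{thm:hierarchy} add is the polynomial bound on the exceptions, the explicit threshold, and the exact complexity.

The notion of a separating prime is adapted from Baker \cite{baker}, who also snaps under a domination inequality. His inequality concerns penalty weights, and we do not use his theorem itself. The exchange argument for \eqref{eq:domination} is the standard optimality argument for valuated matroids \cite{dw}. The map \eqref{eq:kappa} is the parametrisation of a local tropical linear space studied by Rinc\'on \cite{rincon}. Appendix~\ref{app:buchi} uses the bounded carries that underlie the automata of \cite{ghw,hm}. A related NP bound, for integer linear constraints whose coefficients are polynomials in one parameter, is due to Mansutti and Starchak \cite{ms}.

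\section{Conclusion}

An existential sentence of linear \(p\)-adic arithmetic that holds at infinitely many primes has a short certificate that does not mention the prime. The certificate is valid outside the prime factors of one integer of polynomial length, and those primes can be certified one at a time. This places \(p\)-universality in NP. More generally, for every fixed number of quantifier blocks, truth at all primes has the same complexity as the corresponding fragment of Presburger arithmetic.

\appendix

\section{Eliminating a block of integer variables}
\label{app:block}

We use the proximity theorem of Cook, Gerards, Schrijver and Tardos \cite{cgst}, with the zero objective. Let \(A\) be an integer matrix with \(b\) columns whose minors have absolute value at most \(\Delta\). If the polyhedron \(\{z:Az\le\beta\}\) contains an integer point, then each of its points is within sup-distance \(b\Delta\) of one of its integer points.

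\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let \(z\) have \(b\ge1\) coordinates, and put \(\Delta=C^b\). Fix \(y\) and a witness \(z^0\). Record which inequalities of \(\psi\) hold at \(z^0\), and add the inequalities of a closed orthant containing \(z^0\). This gives a system
\[
Az\le d-Ey,
\]
in which each row of \((A\ E)\) has \(1\)-norm at most \(C\), and \(\|d\|_\infty\le D+1\). Every integer solution congruent to \(z^0\) modulo \(M\) satisfies \(\psi\). The minors of \(A\) have absolute value at most \(\Delta\).

The polyhedron is nonempty and lies in an orthant, so it has a vertex \(\zeta=A_I^{-1}(d_I-E_Iy)\) for some set \(I\) of \(b\) rows. Substitute \(z=z^0+Mz'\) and apply the proximity theorem to \(z'\). This gives a witness \(z\) within distance \(b\Delta M\) of \(\zeta\). With \(\delta=|\det A_I|\), Cramer's rule yields
\begin{equation}
\label{eq:test}
z=(Uy+u)/\delta,\qquad 1\le\delta\le\Delta,
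\end{equation}
where \(U\) is an integer matrix whose rows have \(1\)-norm at most \(b\Delta C\), and \(u\) is an integer vector with
\[
\|u\|_\infty\le b\Delta(D+1)+b\Delta^2M.
\]
Since \(b\le s\le C\), the witness bound follows.

Therefore \(\exists z\,\psi\) is the disjunction, over the finitely many triples \((U,u,\delta)\) within these bounds, of the statement that \eqref{eq:test} is integral and satisfies \(\psi\). Integrality and the congruences depend only on \(y\) modulo \(\delta M\), which divides \(M\cdot K!\). After multiplication by \(\delta\), each inequality has coefficient norm at most \(b\Delta C^2\le C^{s+3}\le K\). Its constant has absolute value at most
\[
\Delta D+C\|u\|_\infty\le C^{2s+3}(D+M)\le K(D+M).\qedhere
\]
\end{proof}

\section{Existence of a base in B\"uchi arithmetic}
\label{app:buchi}

\begin{proof}[Proof of Theorem~\ref{thm:buchi}]
Hardness is inherited from existential Presburger arithmetic. For membership, replace each negated atom \(\neg V_q(a,b)\) by \(a=0\vee\exists b'\,(V_q(a,b')\wedge b'\neq b)\). Guessing disjuncts and adding auxiliary variables reduces the sentence, independently of \(q\), to a system \(Ax=c\), \(x\in\N^n\), together with a list of atoms \(V_q(x_a,x_b)\).

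\emph{Carries.} Take a solution in base \(q\). For each listed atom, \(x_b\) is a power of \(q\) and so has one nonzero digit. Cut the digit positions at \(0=e_0<\dots<e_R\), with \(R\le2n+1\), so that each such digit forms a segment by itself and \(q^{e_R}\) exceeds every coordinate of \(x\). Call those one-digit segments \emph{marked}. Put \(f_i=e_{i+1}-e_i\) and \(T_i=q^{f_i}\), and write
\[
x=\sum_{i<R}d_iq^{e_i},\qquad d_i\in\{0,\dots,T_i-1\}^n.
\]
The carries \(\gamma_i=A\lfloor x/q^{e_i}\rfloor\) satisfy
\begin{equation}
\label{eq:carry}
\gamma_0=c,\qquad \gamma_R=0,\qquad \gamma_i=Ad_i+T_i\gamma_{i+1}.
\end{equation}
Since \(q^{e_i}\gamma_i=c-A(x\bmod q^{e_i})\), their entries are bounded by \(\|c\|_\infty\) plus the largest \(1\)-norm of a row of \(A\). An atom \(V_q(x_a,x_b)\) with marked segment \(i\) says that \(d_{i,b}=1\), that all other segments of \(x_b\) are zero, that \(d_{i,a}\ge1\), and that all earlier segments of \(x_a\) are zero.

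Guess \(R\), the carries, and the marked segment of each atom. Segment \(i\) is then subject to an integer linear system of polynomial size in \((d_i,T_i)\), which does not involve \(q\). Let \(S_i\) be the projection of its solution set to \(T_i\). Conversely, solutions of these systems with \(T_i=q^{f_i}\) combine to a solution \(x\), because \eqref{eq:carry} telescopes. So the sentence holds in base \(q\) exactly when, for some guess,
\begin{equation}
\label{eq:powers}
q^{f_i}\in S_i\quad\text{for all }i,
\end{equation}
for exponents \(f_i\ge1\) that equal \(1\) on marked segments.

\emph{A small base.} After adding slack variables, the solution set of each system is a finite set plus the monoid of homogeneous solutions. The finite set and the generators of the monoid can be taken to have entries at most \(G\), for a computable \(G\) of polynomial bit length \cite{pottier}. Hence \(S_i\) is the sum of a subset of \([0,G]\) and a submonoid of \(\N\) generated by numbers at most \(G\).

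Let \(\mu_i\) be a nonzero generator of that submonoid, or \(1\) if there is none. In the first case the submonoid contains every multiple of its greatest common divisor that exceeds \(G^2\). In either case, for \(T>E:=G^2+G\), membership in \(S_i\) depends only on \(T\) modulo \(\mu_i\).

If \(q>E\), we may therefore replace \(q\) by the integer in \((E,E+\prod_i\mu_i]\) congruent to it modulo \(\prod_i\mu_i\), and \eqref{eq:powers} is preserved. For \(f>\log_2E\), the residues \(q^f\bmod\mu_i\) take all their values within the first \(\mu_i\) exponents. So we may also assume \(f_i\le\log_2E+1+\mu_i\). Now \(q\) and the \(f_i\) have polynomial bit length, and can be guessed.

\emph{Verification.} If \(q^{f_i}\le E\), certify \eqref{eq:powers} by a solution of system \(i\). Otherwise give a homogeneous solution with \(T\)-coordinate \(\mu_i\), and a solution with \(E<T\le E+\mu_i\) and \(T\equiv q^{f_i}\pmod{\mu_i}\). Adding a nonnegative multiple of the first to the second then reaches \(q^{f_i}\). The congruence is checked by modular exponentiation, so the whole certificate is verified in polynomial time.
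\end{proof}

\end{document}
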